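# Sharp optimality gap of Negative Correlation Extreme Learning Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative Correlation Extreme Learning Machine (NCELM) trains an ensemble by freezing its output inside a diversity penalty, refitting every base learner, and repeating. Perales-González studied this procedure as a Banach iteration and concluded that it reaches a global optimum of error, regularization and diversity together. This paper determines how much of that conclusion can hold.

A nontrivial fixed point of NCELM is never optimal. However, for all data, hidden layers and hyper-parameters, its objective is at most $16/(24\sqrt3-27)=1.0982\ldots$ times the minimum. This constant is best possible, even when the update is a contraction. If performance is measured by the decrease of the objective from the zero ensemble, no constant factor exists. With $\kappa$ the normalized diversity parameter, the worst ratio between the optimal and the attained decrease is $\Theta(\kappa^{2/9})$ in general, and $\Theta(\kappa^{1/6})$ when the update of the ensemble output is a Euclidean contraction. The lower bounds use four patterns and three base learners. The general one survives any schedule of the hyper-parameters, damping and early stopping.

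## 1 Introduction

An Extreme Learning Machine (ELM) [1] is a neural network whose hidden layer is drawn once and then kept fixed, so that training reduces to ridge regression. This low cost makes it a convenient base learner for ensembles.

Negative Correlation Learning (NCL) [2] promotes diversity in an ensemble through a penalty in the loss. For the classical penalty, Brown et al. [3] bounded the admissible diversity parameter, and Reeve and Brown [4] obtained the global minimizer in closed form for fixed basis functions. Negative Correlation Extreme Learning Machine (NCELM) [5] penalizes instead the squared inner product between each learner and the ensemble. Its objective is quartic, and it is trained by a fixed-point iteration. Perales-González [6] studied this iteration through Banach's theorem, proposed raising the diversity parameter during training, and concluded that the limit is a global optimum. Banach's theorem, however, says nothing about the value of an objective at the fixed point.

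The difference between fixed points and optima is well known in other fields. In performative prediction, Perdomo et al. [7] bounded the distance between fixed points of retraining and optimal models through Lipschitz and strong convexity constants. Miller et al. [8] showed that the difference in risk can be arbitrarily large even when retraining converges. In game theory, the worst ratio of equilibrium cost to optimal cost is the price of anarchy [9, 10]. The idea of bounding it by testing the equilibrium condition against an optimal solution is taken here from [11, 12]. These works do not determine the ratio for NCELM, and no earlier bound for it is known to the author.

In this paper, the gap is determined for two measures of performance:

- For the value of the objective, the exact worst-case ratio is $16/(24\sqrt3-27)$ (Theorem 1).
- For the decrease of the objective, the worst-case ratio has exponent exactly $2/9$ in the diversity parameter, and exactly $1/6$ under a contraction hypothesis (Theorems 2 and 3).

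One of the examples shows a convergent run of NCELM turning a perfect classifier into one that fails on half of the training set. The upper bounds apply to every fixed point, whether or not the iteration reaches it. No step of the convergence argument of [6] is used.

Section 2 sets up the model and its objective. Section 3 proves the exact constant and the upper bounds for the decrease. Section 4 discusses the choice of the diversity parameter and builds the matching examples, and Section 5 concludes.

## 2 Negative Correlation Extreme Learning Machine and its objective

### 2.1 Base learners

There are $N$ training patterns and $S$ base learners. Learner $s$ has a fixed hidden-layer matrix $H_s\in\mathbb R^{N\times D}$. Each class is trained separately, with its indicator vector as target, and a pattern is assigned to the class with the largest output. One class is fixed from now on, with target $y$. The proofs of Section 3 hold for any $y\in\mathbb R^N\setminus\{0\}$.

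A prime denotes transposition, a bar denotes the average over $s$, and vector norms are Euclidean. For a regularization parameter $C>0$, let

$$M_s=\frac IC+H_s'H_s,\qquad P_s=H_sM_s^{-1}H_s',\qquad p=\frac{\overline{y'P_sy}}{\|y\|^2}.$$

Then $0\preceq P_s\preceq I$, and $P_sy$ is the output of learner $s$ trained alone. The number $p\le1$ measures how well the independent learners fit the target. It is assumed that $p>0$, since otherwise $H_s'y=0$ for every $s$ and there is nothing to learn.

### 2.2 Objective and iteration of NCELM

For weights $B=(\beta_1,\dots,\beta_S)$, let $f_s=H_s\beta_s$ and $F_B=\overline{f_s}$. Given the diversity parameter $\lambda>0$, put

$$\mu=\lambda/C,\qquad \kappa=\mu\|y\|^2 .$$

Thus $\kappa$ is $\lambda/C$ times the size of the class. The average of the objectives of the base learners in [5, 6], divided by $C$, is

$$L(B)=\overline{\|\beta_s\|^2/C+\|f_s-y\|^2+\mu\langle f_s,F_B\rangle^2}.\tag{1}$$

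The ensemble output is the average of the learners, as in the iteration of [6]. Using their sum throughout would only replace $\lambda$ by $S^2\lambda$.

If $F_B$ is frozen at a vector $F$, the minimizer for learner $s$ is

$$b_s(F)=(M_s+\mu H_s'FF'H_s)^{-1}H_s'y.\tag{2}$$

NCELM iterates $T(B)=(b_s(F_B))_s$ from $B=0$. The ensemble output therefore follows the map $\Phi(F)=\overline{H_sb_s(F)}$. By the Sherman–Morrison formula,

$$H_sb_s(F)=Q_sy,\qquad Q_s=H_s(M_s+\mu H_s'FF'H_s)^{-1}H_s'=P_s-\frac{\mu P_sFF'P_s}{1+\mu F'P_sF}.\tag{3}$$

Since $0\preceq Q_s\preceq P_s$, the continuous map $\Phi$ has bounded range, and it has a fixed point by Brouwer's theorem. Fixed points of $T$ and $\Phi$ correspond through $B\mapsto F_B$. The range of $\Phi$ lies in the closed convex set

$$\mathbb F=\{F:\ 0\le y'F\le p\|y\|^2\}.$$

A problem is called *contractive* if $\Phi$ is a Euclidean contraction on $\mathbb F$. In that case, by Banach's theorem, $T$ has a unique fixed point and converges to it geometrically from every starting point.

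## 3 Bounds for the optimality gap of NCELM

### 3.1 Definition of the gap

The first measure of a fixed point $B$ is $L(B)/\min L$. This measure is lenient when the learners are weak or $\kappa$ is large, because then even $L(0)=\|y\|^2$ is close to $\min L$. The second measure compares the *gain* of $B$ with the optimal gain,

$$V(B)=L(0)-L(B),\qquad V^*=\max V .$$

For $t>0$, the change $(y,B,\mu)\mapsto(ty,tB,\mu/t^2)$ multiplies $L$ and $V$ by $t^2$. It preserves $\kappa$, $p$, contractivity and the property of being a fixed point. Hence either $\mu=1$ or $\|y\|=1$ may be assumed in a proof.

**Theorem 1.** *Let $\rho=16/(24\sqrt3-27)=1.0982\ldots$*

1. *No fixed point of $T$ is a stationary point of $L$.*
2. *Every fixed point $B$ of $T$ satisfies $L(B)\le\rho\min L$.*
3. *Fix any hidden layers such that $y$ lies in the range of every $H_s$. Let $t_*=3-4/\sqrt3$, and for each $C$ choose $\lambda$ so that $\kappa=(1-t_*)/t_*^3=0.939\ldots$ Then the problem is contractive, and its fixed point satisfies $L(B)/\min L\to\rho$ as $C\to\infty$.*

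Thus the worst case is approached on any dataset, and with any ensemble size, once the base learners are able to interpolate.

**Theorem 2.** *Every fixed point $B$ of $T$ has $V(B)>0$ and*

$$\frac{V^*}{V(B)}\le\min\left\{1.2\,p^{-2/3},\ 1+(\kappa p)^{1/3}\right\}\le1+1.1\,\kappa^{2/9}.$$

*If the problem is contractive, then also $V^*/V(B)\le1+1.3\,\kappa^{1/6}$.*

Section 4 shows that neither exponent of $\kappa$ can be lowered.

### 3.2 Reformulation of the fixed-point equation

Let $B$ be a fixed point, with $F=F_B$. Since $\Phi(0)=\overline{P_s}y\ne0$, also $F\neq0$. Let $A=(\hat\beta_s)_s$ be arbitrary weights, with outputs $g_s=H_s\hat\beta_s$ and $G=\overline{g_s}$. Multiplying the normal equations behind Eq. (2) by $\hat\beta_s'$ and averaging gives

$$\overline{\hat\beta_s'\beta_s/C+g_s'f_s+\mu\langle g_s,F\rangle\langle f_s,F\rangle}=y'G.\tag{4}$$

Taking $A=B$ and using Jensen's inequality,

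$$V(B)=y'F\ \ge\ \|F\|^2+\mu\overline{\langle f_s,F\rangle^2}\ \ge\ \|F\|^2+\mu\|F\|^4>0.\tag{5}$$

*Proof of Theorem 1, part 1.* The penalty in Eq. (1) is homogeneous of degree four in $B$. Hence Eq. (4) with $A=B$ gives

$$\frac{d}{dt}L(tB)\Big|_{t=1}=2\mu\overline{\langle f_s,F\rangle^2}\ge2\mu\|F\|^4>0.\qquad\square$$

The fixed point does not solve all the individual problems either, once the dependence of $F_B$ on $\beta_s$ is taken into account. Scaling only $\beta_s$ changes the objective of learner $s$ at rate $2\mu\langle f_s,F\rangle\|f_s\|^2/S$. This is positive for some $s$, because $\overline{\langle f_s,F\rangle}=\|F\|^2$.

### 3.3 Proof that the ratio is at most $\rho$

Put $\varepsilon=3\sqrt3/4-1=0.29903\ldots$, so that $1/\rho=1-\varepsilon^2$. Write $x_+=\max\{x,0\}$. The proof reduces an arbitrary ensemble to the following inequality in three real variables.

**Lemma 1.** *Let $z\ge0$, $\sigma\in\mathbb R$ and $n\ge\sigma^2$. Define*

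$$\begin{aligned}\chi&=1-\frac{\sigma^2}{1+n},\\ W&=n-2\sigma+1+z(n^2-2\sigma+1)+\varepsilon^2z(1+z),\\ X(\tau)&=2(1-\tau)\sigma+(1+z\chi)\tau^2-1-\varepsilon^2(1+2z).\end{aligned}$$

*Then, for at least one $\tau\in\{1-\varepsilon,\ 1/2\}$,*

$$W\ge\frac{X(\tau)_+^2+4(1-\tau)^2(n-\sigma^2)}{4\varepsilon^2}.\tag{6}$$

*Proof.* Let $q=n^2-2(1+\varepsilon)\sigma+(1+\varepsilon)^2$. Since $n\ge\sigma^2$,

$$q\ge\sigma^4-\tfrac{3\sqrt3}2\sigma+\tfrac{27}{16}=\left(\sigma-\tfrac{\sqrt3}2\right)^2\left(\sigma^2+\sqrt3\,\sigma+\tfrac94\right)\ge0 .$$

With $c=(1-\varepsilon)^2/(2\varepsilon)=0.8215\ldots$, direct expansion gives

$$W=n-\sigma^2+(\sigma-1+\varepsilon z)^2+zq,\qquad X(1-\varepsilon)=2\varepsilon\big(\sigma-1+(c\chi-\varepsilon)z\big).$$

So, for $\tau=1-\varepsilon$, Eq. (6) reads

$$\big(\sigma-1+(c\chi-\varepsilon)z\big)_+^2\le(\sigma-1+\varepsilon z)^2+zq.\tag{7}$$

*Case 1: $\chi\le0.72$.* Then $c\chi<0.592<2\varepsilon$, and Eq. (7) follows from $q\ge0$.

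In the remaining cases $\sigma^2<0.28(1+n)$. The arithmetic–geometric mean inequality then gives

$$\sigma\le0.28+\frac{1+n}4=0.53+\frac n4.\tag{8}$$

*Case 2: $\chi>0.72$ and $z\le2$.* As $\chi\le1$, the left side of Eq. (7) is at most

$$\big(\sigma-1+(c-\varepsilon)z\big)^2=(\sigma-1+\varepsilon z)^2+z(c-2\varepsilon)(2\sigma-2+cz).$$

Using $0<c-2\varepsilon<0.224$, $2(1+\varepsilon)<2.6$ and Eq. (8),

$$(c-2\varepsilon)(2\sigma-2+cz)\le0.158+0.112\,n,\qquad q\ge n^2-0.65\,n+0.3095 .$$

The second bound exceeds the first by $n^2-0.762\,n+0.1515$. This quadratic has negative discriminant, so Eq. (7) holds.

*Case 3: $\chi>0.72$ and $z=2+\nu$ with $\nu>0$.* Take $\tau=1/2$. From $\chi\le1$, $\varepsilon^2>0.0894$ and Eq. (8),

$$X(1/2)\le\frac{n-0.6}4+0.072\,\nu .$$

Since $1/(4\varepsilon^2)<2.8$, the right side of Eq. (6) is at most

$$0.35(n-0.6)^2+0.03\,\nu^2+2.8(n-\sigma^2).$$

The left side is

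$$W=2n^2+n-6\sigma+3+6\varepsilon^2+\nu(n^2-2\sigma+1+5\varepsilon^2)+\varepsilon^2\nu^2 .$$

By Eq. (8), the coefficient of $\nu$ is at least $n^2-n/2+0.38>0$. Also $\varepsilon^2>0.03$. Therefore the left side minus the right side is at least

$$2n^2-1.8\,n+3.53+(2.8\,\sigma^2-4\sigma)-2\sigma-0.35(n-0.6)^2 .$$

Using $2.8\,\sigma^2-4\sigma\ge-1.43$ and Eq. (8), this is at least $1.65\,n^2-1.88\,n+0.914$, which again has negative discriminant. $\square$

*Proof of Theorem 1, part 2.* Normalize $\mu=1$, and keep the notation of Section 3.2. Set

$$z=\|F\|^2>0,\qquad\sigma=\frac{G'F}z,\qquad n=\frac{\|G\|^2}z\ge\sigma^2,\qquad\delta=y-(1+z)F .$$

Let $\tilde f_s=f_s-F$ and $\tilde g_s=g_s-G$ be the centered outputs. For $K\in\mathbb R^N$, the formula

$$[A,B]_K=\overline{\hat\beta_s'\beta_s/C+\tilde g_s'\tilde f_s+\langle\tilde g_s,K\rangle\langle\tilde f_s,K\rangle}$$

defines a positive semidefinite symmetric bilinear form on the space of weights. Separating means from centered parts in Eqs. (4) and (1),

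$$[A,B]_F=G'\delta,\qquad[B,B]_F=F'\delta\ge0,\qquad L(A)=\|G-y\|^2+\|G\|^4+[A,A]_G.\tag{9}$$

The fixed-point equation involves the form at $F$, whereas $L(A)$ involves the form at $G$. To compare them, note that $F'(zI+GG')^{-1}F=\chi$. By the Cauchy–Schwarz inequality, every $x\in\mathbb R^N$ satisfies

$$\langle x,F\rangle^2\le\chi\left(z\|x\|^2+\langle x,G\rangle^2\right).$$

As $\chi\le1$, it follows that $[A,A]_F\le\Lambda[A,A]_G$ with $\Lambda=1+z\chi$. Expanding $[A-\Lambda\tau B,A-\Lambda\tau B]_F\ge0$ now gives, for every real $\tau$,

$$[A,A]_G\ge2\tau\,G'\delta-\Lambda\tau^2F'\delta.\tag{10}$$

By Eq. (5), $L(B)=y'(y-F)$. Substituting $y=(1+z)F+\delta$,

$$\begin{aligned}L(B)&=z^2(1+z)+(1+2z)F'\delta+\|\delta\|^2,\\ \|G-y\|^2&=z\big(n-2\sigma(1+z)+(1+z)^2\big)-2G'\delta+2(1+z)F'\delta+\|\delta\|^2 .\end{aligned}$$

Write $G=\sigma F+G_\perp$, where $G_\perp\perp F$ and $\|G_\perp\|^2=z(n-\sigma^2)$. The last two identities and Eqs. (9) and (10) give

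$$L(A)-(1-\varepsilon^2)L(B)\ge zW+\varepsilon^2\|\delta\|^2-X(\tau)F'\delta-2(1-\tau)G_\perp'\delta .$$

Since $F'\delta\ge0$, this remains true with $X(\tau)_+$ in place of $X(\tau)$. Completing the square in $\delta$,

$$L(A)-(1-\varepsilon^2)L(B)\ge z\left(W-\frac{X(\tau)_+^2+4(1-\tau)^2(n-\sigma^2)}{4\varepsilon^2}\right).$$

Lemma 1 provides a $\tau$ for which the right side is nonnegative. As $A$ is arbitrary, $L(B)\le\rho\min L$. $\square$

### 3.4 Proof that $\rho$ cannot be lowered

*Proof of Theorem 1, part 3.* By Eq. (3), the derivative of $Q_sy$ with respect to $F$, in a direction $x$, is $-\mu Q_s(xF'+Fx')Q_sy$. Moreover $\|Q_s\|\le1$ and

$$\|Q_sF\|=\frac{\|P_sF\|}{1+\mu F'P_sF}\le\frac{\sqrt{F'P_sF}}{1+\mu F'P_sF}\le\frac1{2\sqrt\mu}.$$

Hence $\Phi$ is $\sqrt\kappa$-Lipschitz, and the problem is contractive because $\kappa<1$.

Normalize $\|y\|=1$, so that $\mu=\kappa$. At the fixed point, Eq. (5) and $y'F\le\|F\|$ give

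$$\|F\|+\kappa\|F\|^3\le1=t_*+\kappa t_*^3 .$$

Thus $\|F\|\le t_*$ and $L(B)=1-y'F\ge1-t_*$.

Choose $A$, independent of $C$, with $g_s=\frac{\sqrt3}2t_*y$ for every $s$. Since $1-\frac{\sqrt3}2t_*=\frac{3\sqrt3}4(1-t_*)$,

$$L(A)=\tfrac{27}{16}(1-t_*)^2+\tfrac9{16}t_*(1-t_*)+O(1/C)=\frac{1-t_*}\rho+O(1/C).$$

So $\liminf_{C\to\infty}L(B)/\min L\ge\rho$, and part 2 gives the limit. $\square$

### 3.5 Proof of the bounds for the gain

*Proof of Theorem 2.* Normalize $\|y\|=1$. Let $\gamma=V(B)=y'F$, which is positive by Eq. (5). Put $z=\kappa\|F\|^2$ and $R=p/\gamma\ge1$.

For arbitrary weights $A$, let $x=y'G$. The Cauchy–Schwarz inequality gives $x^2\le p\,\overline{\hat\beta_s'M_s\hat\beta_s}$, and the penalty is at least $\kappa\|G\|^4\ge\kappa x^4$. Hence

$$V(A)\le2x-x^2/p-\kappa x^4.\tag{11}$$

In particular $V^*\le p$, that is, $V^*/\gamma\le R$.

Since $\kappa H_s'FF'H_s\preceq zM_s$, Eq. (3) gives $Q_s\succeq P_s/(1+z)$, so $z\ge R-1$. By Eq. (5),

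$$\kappa\gamma\ge z(1+z)\ge R(R-1).\tag{12}$$

Thus $\kappa p\ge R^2(R-1)$, and $R\le1+(\kappa p)^{1/3}$.

Eq. (12) also gives $\kappa\gamma^3\ge p^2(1-1/R)$. Putting $x=\gamma\theta$ in Eq. (11),

$$\frac{V(A)}\gamma\le\frac1R(2\theta-\theta^2)+\Big(1-\frac1R\Big)(2\theta-p^2\theta^4)\le\max\left\{1,\tfrac32(2p^2)^{-1/3}\right\}\le1.2\,p^{-2/3}.$$

The bound $1+1.1\kappa^{2/9}$ follows from $\min\{a,1+b\}\le1+a^{1/3}b^{2/3}$ for $a,b>0$.

Suppose now that the problem is contractive. If $R\le2$, then $R-1\le\min\{1,\kappa^{1/3}\}\le\kappa^{1/6}$. If $R>2$, define

$$k_s=\frac1{1+\kappa F'P_sF},\qquad\pi_s=\kappa(F'P_sy)^2k_s .$$

By Eq. (3), $\overline{\pi_s}=p-\gamma=(R-1)\gamma$ and $\langle f_s,F\rangle=k_sF'P_sy$. Hence $\overline{\pi_sk_s}=\kappa\overline{\langle f_s,F\rangle^2}\le\gamma$ by Eq. (5). The mean of the $k_s$ with weights $\pi_s$ is therefore at most $t^2$, where $t=(R-1)^{-1/2}<1$. By Eq. (3) and Jensen's inequality,

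$$y'\big(\Phi(0)-\Phi(tF)\big)=\overline{\frac{\pi_st^2}{k_s+t^2(1-k_s)}}\ge\overline{\frac{\pi_st^2}{k_s+t^2}}\ge\frac{(R-1)\gamma}2 .$$

Both $0$ and $tF$ belong to $\mathbb F$, so the left side is at most $t\|F\|\le t(\gamma/\kappa)^{1/4}$. This gives $(R-1)^6\gamma^3\kappa\le16$. Eq. (12) implies $\gamma\ge(R-1)^2/\kappa$, so $(R-1)^{12}\le16\kappa^2$. Thus $R\le1+2^{1/3}\kappa^{1/6}$. $\square$

## 4 Discussion

### 4.1 Choice of $\lambda$ and lower bounds

For $S=1$, the stationarity condition of $L$ is the fixed-point equation with $2\lambda$ in place of $\lambda$. It is therefore natural to ask whether the gap disappears in general if other hyper-parameters are used during training.

A *tuned run* is a procedure of the following kind.

- At step $r$, it applies Eq. (2) to all the learners, with any $\lambda_r\ge0$ and $C_r>0$.
- The frozen vector is any nonnegative combination of earlier ensemble outputs. It is $0$ at the first step.
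- It returns any nonzero nonnegative combination of the weights it has computed.

All these choices may depend on the data, and the result is scored with the original $L$. Tuned runs include the gradual increase of $\lambda$ proposed in [6, Sect. 4.1], as well as damping, averaging, rescaling and early stopping.

**Theorem 3.** *There is an absolute constant $c_0$ such that, for every sufficiently large $\kappa$, the three problems below exist. Each has two classes, $N=4$, $S=3$, $D=1$ and $C=1$. In each, the global minimizers of $L$ classify all four patterns correctly.*

**(a)** *The problem is contractive with constant $1/2$. Its unique fixed point has $V\le c_0\kappa^{-1/6}V^*$ and misclassifies two patterns.*

**(b)** *The first iterate of NCELM, which is the plain average of the ELMs, classifies all four patterns correctly. The iteration converges geometrically. Its limit has $V\le c_0\kappa^{-2/9}V^*$ and misclassifies two patterns.*

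**(c)** *The result of every tuned run has $V\le c_0\kappa^{-2/9}V^*$ and misclassifies two patterns.*

In these examples, each learner sees a weak signal together with a large nuisance component. The optimum cancels the nuisance between the learners. NCELM leaves part of it in the frozen output, and each learner responds by shrinking, which also removes its signal.

### 4.2 Construction of the examples

The patterns are $(1,1),(1,-1),(-1,1),(-1,-1)$, and the first two form class 1. Define the orthonormal vectors

$$v=\tfrac12(1,1,-1,-1)',\qquad e=\tfrac12(1,-1,1,-1)'.$$

For $0<\alpha\le1/10$ and $0<\omega\le1$, let

$$h_1=h_3=\alpha v+e,\qquad h_2=\alpha v-e,\qquad (H_1,H_2,H_3)=(h_1,h_2,\omega h_3).$$

Each $H_s$ is the output of one $\tanh$ node without bias. Its two input weights are determined by the first two entries of $H_s$, and the other entries follow by oddness.

The target $y=(1,1,0,0)'$ has $y'v=1$ and $y'e=0$, and $\kappa=2\mu$. Write $f_s=a_sh_s$ and $F=\gamma v+ue$, so that

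$$\gamma=\frac{\alpha(a_1+a_2+a_3)}3,\qquad u=\frac{a_1-a_2+a_3}3 .$$

Put $d_1=d_2=d=2+\alpha^2$ and $d_3=\omega^{-2}+1+\alpha^2$. The last number can take any value in $[d,\infty)$. The update and the gain are

$$a_s^+=\frac\alpha{d_s+\mu\langle h_s,F\rangle^2},\qquad V=\overline{2\alpha a_s-d_sa_s^2}-\Pi,\qquad\Pi=\mu\,\overline{a_s^2\langle h_s,F\rangle^2}.\tag{13}$$

The problem for class 2 is the same with all the weights negated. It is therefore enough to study class 1. All patterns are classified correctly if $|u|<\gamma$, and exactly two are misclassified if $u>\gamma\ge0$.

With $Z=(\mu\alpha^2)^{1/3}$, the parameters are chosen as follows.

| Example | $\alpha^2$ | $d_3$ | $Z$ |
|---|---|---|---|
| (a) | $\mu^{-1/2}/10$ | $Z$ | $10^{-1/3}\mu^{1/6}$ |
| (b) | $\mu^{-1/3}$ | $Z$ | $\mu^{2/9}$ |
| (c) | $\mu^{-1/3}$ | $d$ | $\mu^{2/9}$ |

As $\mu\to\infty$, all three rows satisfy

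$$\alpha\to0,\qquad Z\to\infty,\qquad\alpha^2Z\to0,\qquad\mu\alpha^6\le1,\qquad\mu\alpha^4d_3\to\infty.\tag{14}$$

### 4.3 Proof of Theorem 3

Throughout, $\mu$ is sufficiently large.

**The optimum.** The weights $a=(\alpha/d,\alpha/d,0)$ have $u=0$, $\gamma\le\alpha^2/3$ and $\Pi\le\mu\alpha^8/54$. Thus

$$V^*\ge\frac{2\alpha^2}{3d}-\frac{\mu\alpha^8}{54}\ge\frac{\alpha^2}5.\tag{15}$$

For any weights, the first term of $V$ in Eq. (13) is at most $2\alpha^2/(3d)+\alpha^2/(3d_3)$. By Eqs. (14) and (15), a maximizer of $V$ must therefore have

$$\Pi\le\alpha^2/d_3+\mu\alpha^8=o(\mu\alpha^6).$$

It also has $\gamma\ge V^*/2\ge\alpha^2/10$. Suppose that it had $|u|\ge\gamma$. Then $|\langle h_s,F\rangle|=|\alpha\gamma\pm u|\ge\gamma/2$ for every $s$. Since $\overline{a_s^2}\ge\gamma^2/\alpha^2$, this would give $\Pi\ge\mu\alpha^6/40000$, a contradiction. Hence every global minimizer of $L$ has $|u|<\gamma$ and classifies all four patterns correctly.

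**The iteration in (a) and (b).** Introduce the coordinates $U=Zu/\alpha$ and $\xi=Z\gamma$, and the functions

$$\varphi(x)=\frac1{1+x^2},\qquad\psi(x)=\frac1{d/Z+x^2}.$$

The map $\Phi$ depends only on the projection of $F$ on the plane of $v$ and $e$, and it takes values in that plane. By Eq. (13), it is given by

$$\begin{aligned}U^+&=\tfrac13\big(\psi(U+\xi)-\psi(U-\xi)+\varphi(U+\xi)\big),\\ \xi^+&=\tfrac{\alpha^2}3\big(\psi(U+\xi)+\psi(U-\xi)+\varphi(U+\xi)\big).\end{aligned}\tag{16}$$

On $\mathbb F$, $0\le\gamma\le\overline{\alpha^2/d_s}\le\alpha^2$, so $0\le\xi\le\alpha^2Z$. With dots denoting derivatives, the Jacobian of $\Phi$ in the orthonormal coordinates $(u,\gamma)$ is

$$\begin{pmatrix}\Psi_-&\alpha\Psi_+\\ \alpha\Psi_+&\alpha^2\Psi_-\end{pmatrix},\qquad\Psi_\pm=\tfrac13\big(\dot\psi(U+\xi)\pm\dot\psi(U-\xi)+\dot\varphi(U+\xi)\big).$$

Its norm is at most $|\Psi_-|+\alpha|\Psi_+|$.

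Consider the rectangle $\mathcal R=\{1/4\le U\le1/2,\ 0\le\xi\le\alpha^2Z\}$. It contains $\Phi(0)$, which has $U=1/3$. On $\mathcal R$, $\xi=o(1)$ and $U\pm\xi\ge1/5$. On $[1/5,\infty)$, the function $\psi$ and its first two derivatives are bounded independently of $Z$. Since also $|\dot\varphi|\le1$, uniformly on $\mathcal R$,

$$U^+=\tfrac13\varphi(U)+o(1),\qquad\xi^+=O(\alpha^2),\qquad|\Psi_-|\le\tfrac13+o(1),\qquad\Psi_+=O(1).$$

Here $\varphi(U)/3\in[4/15,1/3]$, and $0\le\xi^+\le\alpha^2Z$ because the range of $\Phi$ lies in $\mathbb F$. So $\Phi$ maps $\mathcal R$ into itself and is a $1/2$-contraction there. NCELM therefore converges geometrically to a fixed point in $\mathcal R$.

At this fixed point, $V=\gamma=O(\alpha^2/Z)$ and $u\ge\alpha/(4Z)>\gamma$. Thus two patterns are misclassified. By Eq. (15), $V=O(V^*/Z)$, which is the stated bound in both (a) and (b).

In (b), the first iterate has $u=\alpha/(3Z)$ and $\gamma\ge2\alpha^2/9$. Since $\alpha Z=\mu^{1/18}\to\infty$, it has $|u|<\gamma$ and classifies all four patterns correctly.

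In (a), it remains to prove contraction on all of $\mathbb F$. From $\psi(x)=(Z/d)\,\varphi(x\sqrt{Z/d})$, $|\dot\varphi|\le1$ and $|\ddot\varphi|\le2$, it follows that $|\dot\psi|\le Z^{3/2}$ and $|\ddot\psi|\le Z^2$ everywhere. In this example $\alpha^2Z^3=1/100$. Hence, on $\mathbb F$,

$$|\Psi_-|+\alpha|\Psi_+|\le\frac{2\alpha^2Z^3+1}3+\alpha Z^{3/2}=0.44<\frac12 .$$

**Tuned runs in (c).** Here $H_3=H_1$. Consider the convex cone

$$\mathcal K=\{\gamma v+ue:\ 0\le\gamma\le7\alpha u\}.$$

Take a frozen vector in $\mathcal K$ and any $\lambda_r,C_r$. The update is that of Eq. (13), with $\mu$ replaced by $\lambda_r/C_r$ and all three $d_s$ replaced by $1/C_r+1+\alpha^2$. Since $0\le\alpha\gamma\le7\alpha^2u$, it satisfies

$$a_3^+=a_1^+>0,\qquad1\le\frac{a_2^+}{a_1^+}\le\left(\frac{1+7\alpha^2}{1-7\alpha^2}\right)^2\le\frac32 .$$

Therefore $u^+\ge a_1^+/6$ and $0<\gamma^+\le7\alpha a_1^+/6$, so the new output lies in $\mathcal K\setminus\{0\}$. By induction, the result of every tuned run has its output in $\mathcal K\setminus\{0\}$. As $7\alpha<1$, it misclassifies two patterns.

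Finally, $\Pi\ge\mu\|F\|^4\ge\mu u^4$. Maximizing over $u$ and using Eq. (15),

$$V\le14\alpha u-\mu u^4\le16\,\alpha^{4/3}\mu^{-1/3}=\frac{16\alpha^2}Z\le\frac{80V^*}Z.\qquad\square$$

A large $\kappa$ does not require a large $\lambda$. Repeating each pattern $m$ times and dividing the hidden outputs by $\sqrt m$ has the same effect as multiplying $\mu$ by $m$. Hence the three examples occur at any prescribed $\lambda>0$ on sufficiently large datasets.

## 5 Conclusions

The fixed points of NCELM are not global optima, and a contraction hypothesis does not change this. What holds in every case is that their objective is at most $16/(24\sqrt3-27)$ times the minimum. Interpolating base learners show that this factor cannot be improved.

Measured by the gain over the zero ensemble, the worst-case factor is $\Theta(\kappa^{2/9})$, and $\Theta(\kappa^{1/6})$ for contractive problems. No schedule of $\lambda$ and $C$ removes the general lower bound. By Theorem 2, these large gaps require weak base learners, since a fixed point always obtains at least a fraction $p^{2/3}/1.2$ of the optimal gain. The examples of Theorem 3 use chosen hidden weights, and the typical gap for weak, randomly drawn hidden layers remains open.
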